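# Certifying Intrinsic Robustness Limits from Conditional Generative Models: Nearly Tight Query Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2020) bound the robustness of every imperfect classifier through the Lipschitz constant $L$ of a generator of the data. They evaluate $L$ by a sampling heuristic that carries no guarantee. We determine how far this step can be improved for $\ell_2$ perturbations. A *certifier* queries the generator. It must accept if the generator is $L$-Lipschitz, and must reject if the robustness bound with constant $\lambda L$ is false. In latent dimension $d$, we prove that $\tilde\Theta(\sqrt d/\lambda+d/\lambda^4)$ forward passes are necessary and sufficient. In particular, the bound can be certified with no loss in $L$ from $\Theta(d)$ forward passes, however large the images are. For ReLU generators, access to exact Jacobians changes the answer to $\tilde\Theta(\sqrt d/\lambda)$. Thresholding the original heuristic requires $\exp(\Omega(d/\lambda^2))$ queries.

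## 1 Introduction

Concentration of measure limits adversarial robustness. If every set of moderate probability has a large neighborhood, then every classifier with moderate error is vulnerable (Gilmer et al., 2018; Mahloujifar et al., 2019a). To apply this argument to images, one must establish an inequality about *all* subsets of the image space.

Generative models offer a way to do so (Fawzi et al., 2018). Zhang et al. (2020) show that if each class is a locally Lipschitz image of a Gaussian, then Gaussian isoperimetry bounds the *intrinsic robustness*, the best robustness available to an imperfect classifier. They estimate the Lipschitz constant from random pairs of latent points and note that the result is an underestimate. Their theorem needs an upper estimate, so the computed robustness limits are not guaranteed.

No number of samples can verify the Lipschitz hypothesis, since changing the generator on a null set can destroy it. We ask instead for the cost of verifying the *conclusion* of the theorem, allowing a factor $\lambda\ge1$ of slack in $L$. Our contributions are:

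- We prove that every certifier needs $\tilde\Omega(\sqrt d/\lambda)$ queries, even if it is adaptive and receives exact Jacobians. The hard generator looks Lipschitz, yet admits a classifier that loses almost no accuracy under attack. With forward passes alone, $\Omega(d/\lambda^4)$ queries are also needed (Theorem 4.2).
- We match both bounds up to logarithmic factors with polynomial-time, nonadaptive certifiers. They are sound for arbitrary, even discontinuous, generators (Theorem 4.3).
- For this we prove an isoperimetric inequality that keeps the sharp Gaussian profile, but whose hypotheses concern only random finite differences of the generator (Proposition 5.1).

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $A^\epsilon=\{x:\operatorname{dist}(x,A)<\epsilon\}$. The standard Gaussian measure on $\mathbb R^d$ is $\nu_d$. The one-dimensional Gaussian distribution function is $\Phi$, and $I=\Phi'\circ\Phi^{-1}$. The letters $c,C$ denote positive absolute constants. All generators and classifiers are Borel.

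## 2 Related Work

The closest work is Zhang et al. (2020), which extends Fawzi et al. (2018) to conditional models. Salmona et al. (2022) and Tam et al. (2026) use the same connection in reverse, to show that some targets force large generator derivatives. Mahloujifar et al. (2019b) search the data for a slowly expanding set. Such a set witnesses that high robustness is possible, whereas we certify that no such set exists.

Lipschitz constants can be bounded from network weights (Virmaux and Scaman, 2018) or estimated from sampled gradients (Weng et al., 2018). Goodfellow (2018) observed that staircase functions fool the latter method. Theorem 4.2(a) applies to every combination of gradients and finite differences. Black-box certification of a single classifier is studied by Ashtiani et al. (2020), and Lipschitz testing on discrete domains by Jha and Raskhodnikova (2013). Testing a conclusion in place of its hypothesis is the viewpoint of testable learning (Rubinfeld and Vasilyan, 2023). We know of no earlier sound black-box certifier for our problem with polynomially many queries.

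For linear generators, the problem amounts to approximating an operator norm. Li and Woodruff (2016) prove that this takes $\Omega(d^2/\lambda^4)$ nonadaptive scalar measurements. Theorem 4.2(b) is an adaptation of this type of spiked-matrix argument. The main new results here are the nonlinear lower bound and the upper bounds.

Our proofs borrow several tools. Smoothing a function and then applying a level-set inequality comes from surface area testing (Kothari et al., 2014; Neeman, 2014). Gaussian rotations come from the Maurey–Pisier argument (Pisier, 1986). Inner products of distinct samples are used for spectrum estimation by Kong and Valiant (2017). Our allocation of samples across thresholds follows Levin's strategy (see Berman et al., 2014). Lemma A.3 uses the variational method described by Zhivotovskiy (2024).

## 3 Preliminaries

A conditional generative model consists of maps $g_i:\mathbb R^d\to\mathbb R^n$ and class probabilities $p_i$, for $i=1,\dots,K$. Class $i$ has distribution $\mu_i=(g_i)_*\nu_d$, and the data distribution is $\mu=\sum_ip_i\mu_i$.

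**Definition 3.1.** Let $E$ be the set on which a classifier $f$ disagrees with the ground truth. Its *risk* is $\mathrm{Risk}_\mu(f)=\mu(E)$. Its *adversarial risk* $\mathrm{AdvRisk}^\epsilon_\mu(f)$ is the probability that a sample has a point of $E$ within distance $\epsilon$. The *intrinsic robustness* of a family $\mathcal F$ is
$$\mathrm{Rob}^\epsilon_\mu(\mathcal F)=1-\inf_{f\in\mathcal F}\mathrm{AdvRisk}^\epsilon_\mu(f).$$

The classes can be treated separately. For one class, the following property is the bound of Zhang et al. for all classifiers of risk at least $\delta$.

**Definition 3.2.** A generator $g$ is *$(\Lambda,\delta)$-expanding* if $\mu=g_*\nu_d$ satisfies
$$\mu(A^\epsilon)\ge\Phi\big(\Phi^{-1}(\mu(A))+\epsilon/\Lambda\big)-\delta$$
for every $\epsilon>0$ and every Borel set $A$ with $\mu(A)\ge\delta$.

**Definition 3.3.** A *$(\lambda,\delta)$-certifier* receives $L>0$ and query access to $g$. It must have two properties.

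- *Completeness:* if $g$ is $L$-Lipschitz, it accepts with probability at least $2/3$.
- *Soundness:* if $g$ is not $(\lambda L,\delta)$-expanding, it rejects with probability at least $2/3$.

A *forward query* at $z$ returns $g(z)$. A *Jacobian query* also returns a matrix $J(z)$, where $J$ is a Borel map equal to the derivative of $g$ wherever that exists.

We call $g$ *$P$-piecewise affine* if it is continuous and has at most $P$ affine pieces on every line. A ReLU network has $\log P=O(\text{depth}\cdot\log(2\,\text{width}))$.

## 4 Main Theoretical Results

Throughout, $1\le\lambda\le\sqrt d$ and $0<\delta\le1/10$. We first recall the local hypothesis of Zhang et al.

**Condition 4.1.** There is a Borel set $G$ with $\nu_d(G)\ge1-\zeta$ such that $|g(z')-g(z)|\le L|z'-z|$ whenever $z\in G$ and $|z'-z|\le r$.

Our first theorem, proved in Appendix A.1, limits every possible replacement for the sampling heuristic.

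**Theorem 4.2.** Let $d$ be sufficiently large and $n\ge Cd\log d$.

**(a)** Every $(\lambda,\delta)$-certifier using Jacobian queries makes at least $c\sqrt d/(\lambda\sqrt{\log d})$ queries.

**(b)** Every $(\lambda,\delta)$-certifier using forward queries also makes at least $cd/\lambda^4$ queries.

Both statements allow adaptive queries, and hold even if $g$ is promised to be $d^6$-piecewise affine.

The next theorem, proved in Appendix A.4, shows that these are essentially the only obstacles.

**Theorem 4.3.** Let $d$ and $n$ be arbitrary.

**(a)** There is a nonadaptive $(\lambda,\delta)$-certifier making
$$N\le\delta^{-C}\left(\frac{\sqrt d}{\lambda}\log^2\frac{2\sqrt d}{\lambda}+\frac d{\lambda^4}\right)$$
forward queries. Its completeness extends to all generators satisfying Condition 4.1 with $r=\lambda$ and $\zeta=1/(100N)$.

**(b)** If completeness is required only for $L$-Lipschitz, $P$-piecewise affine generators, then $\delta^{-C}(\sqrt d/\lambda)\log(2Pd)$ nonadaptive Jacobian queries suffice.

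Both procedures are sound for every generator and run in time polynomial in $d$, $n$ and the number of queries.

**Remark 4.4.** Fix $\delta$. The forward query complexity changes regime near $\lambda=d^{1/6}$. For $\lambda\le d^{1/6}/\log^{2/3}d$ it is $\Theta(d/\lambda^4)$, with no logarithmic gap. Equivalently, the best slack achievable with $N\le d$ forward passes is, up to logarithms,
$$\sqrt d/N+(d/N)^{1/4}.$$
For ReLU generators, Jacobians remove the second term but cannot remove the first.

**Remark 4.5.** Run the certifier on each $g_i$ with a proposed constant $L_i$, taking a majority over $O(\log(K/\beta))$ runs. Except with probability $\beta$, acceptance of all classes implies
$$\mathrm{AdvRisk}_\mu^\epsilon(f)\ge\sum_{i=1}^Kp_i\,\Phi\Big(\Phi^{-1}(\mathrm{Risk}_{\mu_i}(f))+\frac{\epsilon}{\lambda L_i}\Big)-\delta.$$
This holds simultaneously for all $\epsilon$ and all classifiers whose class risks are at least $\delta$. Thus the family $\tilde{\mathcal F}_\alpha$ of classifiers with all class risks at least $\alpha\ge\delta$ satisfies
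$$\mathrm{Rob}_\mu^\epsilon(\tilde{\mathcal F}_\alpha)\le1+\delta-\sum_ip_i\,\Phi\big(\Phi^{-1}(\alpha)+\epsilon/(\lambda L_i)\big).$$
The same bounds hold for in-distribution attacks, which must stay in $g_i(\mathbb R^d)$. To see this, apply Definition 3.2 to the closure of $E\cap g_i(\mathbb R^d)$.

**Remark 4.6.** The estimator of Zhang et al. is a quantile of maxima of ratios $|g(z')-g(z)|/|z'-z|$. Suppose that the directions are uniform and that we accept when the estimate is at most some threshold. To accept $z\mapsto Lz$, the threshold must be at least $L$.

The generator $z\mapsto2\lambda Lz_1e_1$ is not $(\lambda L,\delta)$-expanding. At radius $2\lambda L$, a half-space of measure $1/2$ expands only to measure $\Phi(1)<\Phi(2)-0.1$. Yet each sampled ratio exceeds $L$ with probability at most $2e^{-d/(8\lambda^2)}$. Soundness therefore requires at least $\frac13e^{d/(8\lambda^2)}$ pairs.

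## 5 The Certifier

### 5.1 Procedure

Divide $g$ by $\lambda L$. We must now accept $(1/\lambda)$-Lipschitz generators and certify $(1,\delta)$-expansion. For a sufficiently small absolute constant $c_0$, put
$$\eta=c_0\delta^6,\qquad\theta=\eta^5,\qquad\kappa=\eta^{12},\qquad H=\kappa^{-2}.$$
By appending unused latent coordinates, we may assume $d\ge1/\kappa$. This affects only the factor $\delta^{-C}$ in Theorem 4.3. Set $B=2\sqrt d/\lambda$ and $s=2^{-m}\theta$, where $m$ is the least integer for which $s\le\kappa/B^2$.

For independent $Z,W\sim\nu_d$, define
$$Z_t=Z\cos t+W\sin t,\qquad W_t=-Z\sin t+W\cos t.$$
For each $t$, the pair $(Z_t,W_t)$ has the law of $(Z,W)$. Call an interval $[a,b]$ *bad* if
$$\min\{1,|g(Z_b)-g(Z_a)|\}>B(b-a),$$
and *good* otherwise.

Let $\Pi_B$ be the projection onto the centered ball of radius $B$, and define
$$Y_z(w)=\Pi_B\left(\frac{g(z\cos s+w\sin s)-g(z\cos s-w\sin s)}{2s}\right).$$
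The *$(q,T)$-Gram test* on a map $Y$ draws independent $w_1,\dots,w_q,w'_1,\dots,w'_q\sim\nu_d$. It rejects if the matrix $(\langle Y(w_i),Y(w'_{i'})\rangle)_{i,i'}$ has operator norm greater than $qT^2$.

Finally, for $0\le j\le j_*=\lceil\log_2B\rceil$, set
$$T_j=(1+3\kappa)2^j,\qquad\omega_j=\min\{2^j,j_*+1\},\qquad q_j=\Big\lceil\kappa^{-22}\Big(j+1+\frac B{T_j}+\frac d{(\lambda T_j)^4}\Big)\Big\rceil.$$

> **Algorithm 1: Expansion certification**
>
> 1. For $k=0,\dots,m+1$, repeat $\lceil10B/\kappa\rceil$ times: draw $(Z,W)$ and reject if $[-2^{-k}\theta,2^{-k}\theta]$ is bad.
> 2. For $j=0,\dots,j_*$, repeat $\lceil100\cdot2^j\omega_j/\kappa\rceil$ times: draw $z\sim\nu_d$ and run the $(q_j,T_j)$-Gram test on $Y_z$.
> 3. Accept if no test has rejected.

### 5.2 Isoperimetry from Finite Differences

Step 1 looks for jumps at every scale. Step 2 looks for an image direction in which the generator moves too quickly.

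To quantify the latter, call a function $a:\mathbb R^d\to[-H,H]$ *admissible* if $\mathbb Ea(W)^2\le1$, and put
$$\sigma(Y)=\sup_{a\text{ admissible}}\big|\mathbb E[a(W)Y(W)]\big|.$$
Let $\beta_k$ be the probability that an interval of length $2^{1-k}\theta$ is bad.

**Proposition 5.1.** Let $g$ be any generator and let $m$ be any integer with $s=2^{-m}\theta\le\kappa/B^2$. If
$$\sum_{k=0}^{m+1}\beta_k\le\frac\kappa B\qquad\text{and}\qquad\mathbb E\big(\sigma(Y_Z)-1\big)_+\le11\kappa,\tag{1}$$
then $g$ is $(1,\delta)$-expanding.

The proof is in Appendix A.2. It never linearizes $g$, which may be rough at every scale. It linearizes a function on the image space that separates the error region from distant points. That function can be made smooth with constants independent of $n$ and of the classifier.

## 6 Conclusions

We determined, up to logarithmic factors, the number of queries needed to turn the generative bound on intrinsic robustness into a guarantee. Linearly many forward passes certify the bound with its sharp constant, and even exact Jacobians leave a cost of roughly $\sqrt d$.

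The results are asymptotic. Our polynomial dependence on $1/\delta$ is too large for practical use, and we neither confirm nor refute the numerical bounds reported for MNIST and ImageNet. It remains open to close the logarithmic gaps, to treat other image metrics, and to tolerate a constant failure probability in Condition 4.1.

## A Proofs of the Main Theorems

We use standard $\chi^2$ tail bounds and the following facts (Vershynin, 2018).

- An $n\times d$ standard Gaussian matrix has norm at most $\sqrt n+\sqrt d+t$ with probability at least $1-e^{-t^2/2}$.
- A centered 1-Lipschitz function $\psi$ of a standard Gaussian satisfies $\mathbb Ee^{t\psi}\le e^{t^2/2}$.
- The unit sphere in $\mathbb R^q$ has a net of at most $9^q$ points such that $\|M\|\le2\max a^\top Mb$ for every $q\times q$ matrix $M$, with $a,b$ ranging over the net.

### A.1 Proof of Theorem 4.2

By scaling, take $L=1$. In each part we construct random generators $g_+$ and $g_-$. With probability $1-o(1)$, the first is 1-Lipschitz and the second is not $(\lambda,\delta)$-expanding. We then show that, for every deterministic algorithm with too few queries, the two transcripts are within total variation distance $1/5$. Averaging over a certifier's random choices contradicts its acceptance gap of $1/3-o(1)$.

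**Part (a).** We use a random field that decorrelates over distances of order $\lambda$. In $g_-$, the two sides of a hidden hyperplane receive independent copies of the field. The difference is visible only from nearby queries on opposite sides.

*Construction.* Put $\ell=50\lambda$ and $\tau=d^{-2}$. Take $n=\lceil Cd\log d\rceil$, setting any further output coordinates to zero. Let $Q=[-\ell d,\ell d]^d$ and $V=Q\cap\ell\tau\mathbb Z^d$.

Use the Kuhn triangulation of $Q$. The vertices $x^0,\dots,x^d$ of a simplex are obtained by increasing the coordinates of $x^0$ by $\ell\tau$, one at a time in some order. There are $e^{O(d\log d)}$ vertices and simplices, and each simplex has diameter at most $50/d$.

Given $y:V\to\mathbb R^n$, interpolate it affinely on each simplex, compose with the projection onto $Q$, and multiply by $\ell/(8\sqrt n)$. The affine pieces of this generator are cut out by fewer than $d^6$ hyperplanes of the forms $z_i=\text{const}$ and $z_i-z_j=\text{const}$.

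For $g_+$, the $n$ coordinates of $y$ are independent centered Gaussian fields with covariance
$$\Sigma(x,x')=e^{-|x-x'|^2/(2\ell^2)}+\tau^2\mathbf 1_{x=x'}.$$
For $g_-$, first draw a uniform unit vector $v$ and an independent uniform $b\in[-1,1]$. Use the covariance $\Sigma'$ that equals $\Sigma$ for pairs on the same side of $\langle v,x\rangle=b$ and is zero for other pairs.

*The generator $g_+$ is Lipschitz.* On a simplex, the Jacobian is $1/(8\sqrt n)$ times a matrix with columns $(y(x^i)-y(x^{i-1}))/\tau$. The rows of this matrix are independent Gaussians with a common covariance $\Gamma$.

The term $\tau^2\mathbf 1_{x=x'}$ contributes to $\Gamma$ a tridiagonal matrix of norm at most $4$. The exponential term equals $e^{-|i-j|\tau^2/2}$ at $(x^i,x^j)$. It therefore contributes diagonal entries at most $1$ and off-diagonal entries of magnitude at most $\tau^2/4$. Hence $\|\Gamma\|\le6$.

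With probability at least $1-e^{-n/2}$, the Jacobian has norm at most $3\sqrt6/8<1$. A union bound shows that $g_+$ is 1-Lipschitz with probability $1-o(1)$. The same argument shows that $g_-$ is 1-Lipschitz on every simplex not split by the hyperplane.

*The generator $g_-$ does not expand.* For vertices on opposite sides, $y(x)-y(x')$ has independent coordinates of variance at least $2$. Its norm is below $\sqrt n$ with probability at most $e^{-n/16}$. Thus, with probability $1-o(1)$, all such pairs have images at least $\ell/8$ apart.

Let $S_1,S_2\subset Q$ be the points on the two sides at distance more than $50/d$ from the hyperplane. Each has Gaussian measure at least $0.15$, and their measures sum to $1-o(1)$. Their images are at distance at least $\ell/8-100/d\ge6\lambda$. For $A=\overline{g_-(S_1)}$ we obtain $\mu(A)\ge0.15$ and
$$\mu(A^{6\lambda})\le0.85<\Phi(\Phi^{-1}(0.15)+6)-0.1.$$
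In fact $\mu(A^{6\lambda})\le\mu(A)+o(1)$, so a classifier with error region $A$ loses almost no accuracy at radii below $6\lambda$.

*Indistinguishability.* At a boundary between pieces, let the oracle return the Jacobian of an adjacent piece chosen by a fixed rule. Every answer is then determined by $y$ on the vertices of one simplex. We give the algorithm all these values.

Put $R=10\ell\sqrt{\log d}$ and suppose that it makes $N\le\sqrt d/(10R)$ queries. Fix a transcript. It determines a set $X$ of at most $d^2$ revealed vertices and their values $y_X$. By the chain rule, its density $\pi_+$ under $g_+$ is the Gaussian density of $y_X$ with covariance $\Sigma_X$ in each coordinate. Its density $\pi_{v,b}$ under $g_-$, given $(v,b)$, is the same expression with $\Sigma'_X$.

Call $(v,b)$ *unseen* if it separates no two points of $X$ at distance at most $R$. The components of the graph of such pairs are connected by at most $Nd$ edges of length $\ell\tau$ and $N-1$ further edges of length at most $R$. An edge with displacement $u$ is separated with probability at most
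$$\tfrac12\mathbb E|\langle v,u\rangle|\le|u|/(2\sqrt d).$$
For the fixed transcript, $(v,b)$ is therefore unseen with prior probability at least $1-NR/\sqrt d\ge0.9$.

For unseen $(v,b)$, the entries of $\Sigma_X-\Sigma'_X$ are at most $d^{-50}$, so its norm is at most $d^{-48}$. Both covariances have smallest eigenvalue at least $d^{-4}$. If $|y(x)|^2\le4n$ for all $x\in X$, comparing determinants and quadratic forms gives
$$\log(\pi_{v,b}/\pi_+)\ge-nd^2\cdot d^{-44}-4nd^2\cdot d^{-40}=-o(1).$$
Under $g_+$, this bound on $|y(x)|$ holds throughout $V$ with probability $1-o(1)$. On the corresponding transcripts, $\mathbb E_{v,b}\pi_{v,b}\ge(0.9-o(1))\pi_+$. The total variation distance is at most $0.1+o(1)$.

**Part (b).** Let $g_\pm(z)=G_\pm z/(3\sqrt d)$, where $G_\pm$ are $d\times d$ matrices with independent centered Gaussian rows. The row covariance is $\mathbf I$ for $G_+$. It is $\mathbf I+tvv^\top$ for $G_-$, where $t=64\lambda^2$ and $v$ is a uniform unit vector.

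With probability $1-o(1)$, the map $g_+$ is 1-Lipschitz and $|g_-(v)|\ge2\lambda$. In the latter case, a half-space normal to the top left singular vector violates $(\lambda,\delta)$-expansion, as in Remark 4.6.

Suppose that $\omega=400t^2N/d\le0.01$. By linearity, we may take the queries to be orthonormal. Given $v$, the density of the rescaled answers at a fixed transcript is that of
$$\mathcal P_a=\mathcal N(0,\mathbf I_N+taa^\top)^{\otimes d},$$
where $a$ lists the inner products of $v$ with the queries. For every fixed transcript, $a$ has the law of the first $N$ coordinates of $v$. The two transcript laws are therefore $\mathcal P_0$ and $\mathbb E_a\mathcal P_a$, regardless of adaptivity.

Condition on $|a|^2\le20N/d$, which changes the mixture by at most $0.05$. Now $t|a|^2\le0.01$. For an independent copy $a'$, Gaussian integration gives
$$1+\chi^2(\mathbb E_a\mathcal P_a\,\|\,\mathcal P_0)=\mathbb E(1-t^2\langle a,a'\rangle^2)^{-d/2}\le\mathbb Ee^{\omega Nu_1^2}\le(1-2\omega)^{-1/2}.$$
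Here $u$ is uniform on the unit sphere of $\mathbb R^N$, and we used that the even moments of $\sqrt Nu_1$ are at most those of a standard Gaussian. The total variation distance is at most $0.05+\frac12\sqrt{0.011}<1/5$. ∎

### A.2 Proof of Proposition 5.1

We use two published results.

**Lemma A.1** (Lasry and Lions, 1986). Let $u:\mathbb R^n\to\mathbb R$ be bounded and 1-Lipschitz, and let $b>0$. There is a 1-Lipschitz function $\tilde u$ with $u-b\le\tilde u\le u$ whose gradient is $(1/b)$-Lipschitz.

**Lemma A.2** (Bobkov, 1997). Every locally Lipschitz $\psi:\mathbb R^d\to[0,1]$ satisfies $I(\mathbb E\psi)\le\mathbb E\sqrt{I(\psi)^2+|\nabla\psi|^2}$ under $\nu_d$.

Let $\mu=g_*\nu_d$. We first prove that every nonempty Borel set $A$ satisfies
$$p:=\mu(A^\eta\setminus A)\ge\eta\big(I(\mu(A))-C\sqrt\eta\big).\tag{2}$$
Since $I\le1$, we may assume $p\le\eta$.

**Step 1: a smooth separating function.** Apply Lemma A.1 to $u=\min\{\operatorname{dist}(\cdot,A),\eta\}$ with $b=\eta^2$. Put $S=1/(\eta-2\eta^2)$. Let $\chi$ increase from $0$ to $1$, with derivative a trapezoid supported on $[0,\eta-\eta^2]$, of height $S$ and with ramps of width $\eta^2$.

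The function $h=\chi\circ\tilde u$ equals $0$ on $A$ and $1$ outside $A^\eta$. Its gradient vanishes outside $A^\eta\setminus A$, has norm at most $S$, and is $2S\eta^{-2}$-Lipschitz. Set
$$F=h\circ g,\qquad D=F(Z_\theta)-F(Z_{-\theta}),\qquad U=g^{-1}(A^\eta\setminus A).$$
Thus $\nu_d(U)=p$.

**Step 2: an estimate along an arc.** We claim that every random variable $\xi=\xi(Z,W)$ with $|\xi|\le\eta^{-6}$ satisfies
$$\frac{\mathbb E[\xi D]}{2\theta}\le S\sqrt{p\,\mathbb E\xi^2}+C\eta.\tag{3}$$

Subdivide $[-\theta,\theta]$ dyadically, starting at level $0$. If the whole interval is bad, stop and use $|D|\le1$. Otherwise process a good interval of level $k\le m$ as follows.

- If one of its halves is bad, stop and call the interval *broken*.
- If both halves are good and $k=m$, stop and call it a *leaf*.
- Otherwise process both halves.

The broken intervals and leaves partition the arc. A broken interval is good, so the increment of $F$ across it is at most $SB$ times its length in absolute value. The expected total length of the broken intervals of level $k$ is at most $2^{1-k}\theta\cdot2^{k+1}\beta_{k+1}=4\theta\beta_{k+1}$.

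On a leaf $[t-s,t+s]$, we have $|g(Z_{t\pm s})-g(Z_t)|\le Bs$, because $Bs<1$. In particular, the projection in the definition of $Y_{Z_t}(W_t)$ is inactive. Taylor expansion of $h$ at $g(Z_t)$ gives
$$\big|F(Z_{t+s})-F(Z_{t-s})-2s\langle\nabla h(g(Z_t)),Y_{Z_t}(W_t)\rangle\big|\le2S\eta^{-2}B^2s^2.$$
Summing over the $2^m$ possible midpoints $t$ yields
$$D=2s\sum_t\mathbf 1_{\{[t-s,t+s]\text{ is a leaf}\}}\langle\nabla h(g(Z_t)),Y_{Z_t}(W_t)\rangle+\mathrm{Err},$$
where, by (1) and $B^2s\le\kappa$,
$$\mathbb E|\mathrm{Err}|\le\beta_0+4\theta S\kappa+2\theta S\eta^{-2}\kappa\le\kappa.$$
This error contributes at most $\eta^{-6}\kappa/(2\theta)=\eta/2$ to (3).

Fix $t$, and regard $a=\xi\mathbf 1_{\{[t-s,t+s]\text{ is a leaf}\}}$ as a function of the independent Gaussians $Z_t,W_t$. Let $v=\mathbb E[a^2\mid Z_t]^{1/2}$. Given $Z_t$, the function $a/(v+\kappa)$ is admissible. Hence
$$\mathbb E\big[a\langle\nabla h(g(Z_t)),Y_{Z_t}(W_t)\rangle\big]\le S\,\mathbb E\big[\mathbf 1_U(Z_t)(v+\kappa)\sigma(Y_{Z_t})\big]\le S\big(\sqrt{p\,\mathbb E\xi^2}+\kappa+22\eta^{-6}\kappa\big).$$
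The last step uses $\sigma\le1+(\sigma-1)_+$, Cauchy–Schwarz and (1). Summing over $t$ proves (3), since $2^ms=\theta$.

**Step 3: smoothing in the latent space.** Let $\bar F(z)=\mathbb EF(z\cos\theta+W\sin\theta)$. Taking $\xi=\operatorname{sign}D$ in (3) gives $\mathbb E|D|\le C\eta^4$. Write $F=\sum_kF_k$ for the Hermite decomposition. Then
$$\mathbb E(F-\bar F)^2=\sum_k(1-\cos^k\theta)^2\,\mathbb EF_k^2\le\sum_k(1-\cos^k2\theta)\,\mathbb EF_k^2=\tfrac12\mathbb ED^2\le C\eta^4.$$
The set $U'=U\cup\{|F-\bar F|>\eta\}$ therefore has measure at most $p+C\eta^2$. It contains $M=\{\eta<\bar F<1-\eta\}$.

Differentiating the Gaussian kernel and using the symmetry of $W$ gives
$$\nabla\bar F(z)=\tfrac12\cot\theta\;\mathbb E[DW\mid Z=z].$$
Let $e(z)$ be a unit vector in the direction of this gradient, and let $\xi=\mathbf 1_M(Z)\langle e(Z),W\rangle$. Then $\mathbb E\xi^2=\nu_d(M)$. Truncating $\xi$ at $\pm\eta^{-6}$ changes $\mathbb E[\xi D]/(2\theta)$ by at most $\eta^6/(2\theta)$. Since $\cot\theta\le1/\theta$ and $p\le\eta$, (3) implies
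$$\mathbb E[\mathbf 1_M|\nabla\bar F|]\le S(p+C\eta^2)+C\eta\le p/\eta+C\eta.$$

Let $\psi$ be $(\bar F-\eta)/(1-2\eta)$ clipped to $[0,1]$. Outside $U'$, it is the indicator of $g(z)\notin A$. Thus $\mathbb EI(\psi)\le C\eta$ and $|\mathbb E\psi-(1-\mu(A))|\le C\eta$. Lemma A.2 gives $I(\mathbb E\psi)\le p/\eta+C\eta$.

The function $I$ is concave and symmetric about $1/2$, with $|I(x)-I(y)|\le I(|x-y|)\le C\sqrt{|x-y|}$. This proves (2).

**Step 4: iteration.** Suppose $\mu(A)\ge\delta$, and put $k=\lfloor\epsilon/\eta\rfloor$. Define $A_0=A$ and $A_{i+1}=A_i^\eta$, so that $A_k\subset A^\epsilon$. If $\mu(A_k)\ge1-\delta$, we are done.

Otherwise, for $i\le k$, the numbers $x_i=\Phi^{-1}(\mu(A_i))$ satisfy $|x_i|\le1/\delta$ and $\Phi'(x_i)\ge\delta/2$. Put $\rho=C\sqrt\eta/\delta$ with $C$ large enough. Our choice of $\eta$ ensures $\rho\le1/2$. Taylor's formula and (2) give
$$\Phi(x_i+(1-\rho)\eta)\le\mu(A_i)+(1-\rho)\eta\,\Phi'(x_i)+\eta^2\le\mu(A_{i+1}).$$
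Hence $x_k-x_0\ge(1-\rho)k\eta$, which also shows $k\eta\le4/\delta$. Consequently
$$x_k\ge x_0+\epsilon-\eta-4\rho/\delta\ge x_0+\epsilon-\delta,$$
because $\eta=c_0\delta^6$. Since $\Phi$ is 1-Lipschitz, the proposition follows. ∎

### A.3 Analysis of the Gram Test

In both lemmas, $Y:\mathbb R^d\to\mathbb R^n$ is Borel and $|Y|\le B$.

**Lemma A.3.** Suppose that $Y$ is odd and $(1/\lambda)$-Lipschitz, $T\ge1+3\kappa$, and $q\ge\kappa^{-22}d/(\lambda T)^4$. Then the $(q,T)$-Gram test rejects with probability at most $3e^{-\kappa^2q}$.

*Proof.* The vector $X=\lambda Y(W)$ is centered, with $|X|\le2\sqrt d$ and $\mathbb Ee^{\langle u,X\rangle}\le e^{|u|^2/2}$. Let $\mathbf X,\mathbf X'$ have the two samples of $X$ as their rows. We must show $\|\mathbf X\mathbf X'^\top\|\le q(\lambda T)^2$.

Let $\pi_u=\mathcal N(u,\frac\kappa{4d}\mathbf I_n)$ and $\Psi(y)=\log\mathbb Ee^{\kappa\langle y,X\rangle^2/2}$. By Markov's inequality, with probability at least $1-e^{-\kappa^2q}$,
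$$\int\exp\big(\kappa|\mathbf Xy|^2/2-q\Psi(y)\big)\,d\pi_0(y)\le e^{\kappa^2q}.$$
For unit $u$ we have $\mathrm{KL}(\pi_u\|\pi_0)=2d/\kappa$. On the event above, the Gibbs variational inequality and Jensen's inequality give, for all unit $u$,
$$\tfrac\kappa2|\mathbf Xu|^2\le q\int\Psi\,d\pi_u+2d/\kappa+\kappa^2q.$$
For independent $y\sim\pi_u$ and $X$, we have $\mathbb Ee^{t\langle y,X\rangle}\le e^{(1+\kappa)t^2/2}$. Averaging over $t\sim\mathcal N(0,\kappa)$ and applying Jensen again gives
$$\int\Psi\,d\pi_u\le-\tfrac12\log(1-\kappa-\kappa^2)\le\tfrac\kappa2(1+2\kappa).$$
Thus, except with probability $2e^{-\kappa^2q}$,
$$\max\{\|\mathbf X\|^2,\|\mathbf X'\|^2\}\le q\big(1+4\kappa+4\kappa^{20}(\lambda T)^4\big).\tag{4}$$
If $\lambda T\le4$, this is at most $(1+5\kappa)q\le q(\lambda T)^2$, as required.

Suppose $\lambda T>4$. Given $\mathbf X'$ and unit vectors $a,b$, the variable $a^\top\mathbf X\mathbf X'^\top b$ is subgaussian with variance proxy $\|\mathbf X'\|^2$. The net bound gives $\|\mathbf X\mathbf X'^\top\|\le8\sqrt q\|\mathbf X'\|$, except with probability $81^qe^{-8q}\le e^{-q}$. By (4), this is at most
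$$q\big(8+16\kappa+16\kappa^{10}(\lambda T)^2\big)\le q(\lambda T)^2.\qquad∎$$

The next lemma needs a number of samples linear in $B/T$, although estimating the covariance would take quadratically many. This is the source of the term $\sqrt d/\lambda$ in Step 2.

**Lemma A.4.** Suppose $q\ge\kappa^{-22}(1+B/T)$. If the $(q,T)$-Gram test rejects with probability less than $1/10$, then $\sigma(Y)\le(1+\kappa)T$.

*Proof.* Put $t=qT^2$ and $k(w,w')=\langle Y(w),Y(w')\rangle$, and let $W'$ be an independent copy of $W$. Call $w$ *heavy* if
$$\mathbb E\min\{k(w,W')^2,t^2\}>4t^2/q,$$
and *light* otherwise.

*Heavy points are rare.* Given a heavy $w_i$, the sum $\sum_{i'}\min\{k(w_i,w'_{i'})^2/t^2,1\}$ has mean greater than $4$ and variance at most its mean. By Chebyshev's inequality, it exceeds $1$ with probability at least $5/9$. In that case row $i$ has norm greater than $t$, and the test rejects. Since $(1-1/e)\cdot5/9>1/10$, the heavy points have measure less than $1/q$.

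*Large entries are rare.* Let $\mathcal E$ be the set of pairs of light points with $|k|>t$. Every section of $\mathcal E$ has measure at most $4/q$. The number $X$ of sampled pairs in $\mathcal E$ therefore satisfies $\mathbb EX^2\le9\,\mathbb EX+(\mathbb EX)^2$. If $\mathbb EX\ge1$, then $X>0$ with probability at least $1/10$, and $X>0$ forces rejection. So $\mathcal E$ has measure less than $1/q^2$.

*Reduction to a truncated kernel.* Let $\tilde k=k$ on pairs of light points outside $\mathcal E$, and $\tilde k=0$ elsewhere. Define
$$\rho=\sup_{a,b\text{ admissible}}\mathbb E[a(W)b(W')\tilde k(W,W')].$$
For admissible $a$, expanding the square gives $|\mathbb E[aY\mathbf 1_{\rm light}]|^2\le\rho+H^2B^2/q^2$. Restoring the heavy points,
$$\sigma(Y)\le\sqrt\rho+2HB/q\le\sqrt\rho+2\kappa^{20}T.$$
It remains to show $\rho\le(1+\kappa)T^2$. We may assume $\rho\ge T^2$.

*The truncated kernel concentrates.* Fix admissible $a,b$, and let
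$$\Xi=q^{-2}\sum_{i,i'}a(w_i)b(w'_{i'})\tilde k(w_i,w'_{i'}).$$
For every $w$, we have $\mathbb E\tilde k(w,W')^2\le4qT^4$. The function $r(w)=\mathbb E[b(W')\tilde k(w,W')]$ therefore satisfies $|r|\le2\sqrt qT^2$. It also satisfies $\mathbb E|r|\le\rho$, since $\operatorname{sign}r$ is admissible. Hence $\mathbb Er^2\le2\sqrt qT^2\rho$.

The same holds with $a$ and $b$ interchanged. Summing the covariances of terms of $\Xi$ that share an index gives
$$\operatorname{Var}\Xi\le\frac{4H^4T^4}q+\frac{4H^2T^2\rho}{\sqrt q}\le8\kappa^3\rho^2.$$
The empirical means of $a^2$ and $b^2$ have variance at most $H^2/q$. By Chebyshev's inequality, with positive probability the following all hold: the test accepts, $\Xi\ge\mathbb E\Xi-\kappa\rho/4$, and both empirical means are at most $1+\kappa/4$.

When the test accepts, no entry exceeds $t$ in absolute value. The sampled matrix of $\tilde k$ is then obtained by zeroing heavy rows and columns, so its norm is at most $t$. On the event above, this gives $\Xi\le(1+\kappa/4)T^2$. Taking the supremum over $a,b$ yields $(1-\kappa/4)\rho\le(1+\kappa/4)T^2$, which suffices. ∎

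### A.4 Proof of Theorem 4.3

**Query count.** Step 1 of Algorithm 1 makes $O((B/\kappa)\log(B/\kappa))$ queries. Step 2 makes at most
$$C\kappa^{-23}\sum_{j=0}^{j_*}2^j\omega_j\big(j+1+B2^{-j}+d\lambda^{-4}16^{-j}\big)\le C\kappa^{-23}\big(B(j_*+1)^2+d/\lambda^4\big).$$
This gives the stated bound on $N$. The algorithm computes only distances, inner products and matrix norms.

**Soundness.** If the first inequality in (1) fails, Step 1 passes with probability at most $e^{-10}$. Suppose next that, for some $j$,
$$\Pr[\sigma(Y_Z)>(1+\kappa)T_j]>\kappa/(2^j\omega_j).$$
Then Lemma A.4 shows that Step 2 passes with probability at most $e^{-10}$. If there is no such $j$, the bounds $\sigma\le B$ and $\sum_j1/\omega_j\le3$ give
$$\mathbb E(\sigma(Y_Z)-1)_+\le5\kappa+\sum_j(1+\kappa)T_j\frac{\kappa}{2^j\omega_j}\le11\kappa.$$
So any generator accepted with probability above $e^{-10}$ satisfies (1). By Proposition 5.1, it is $(1,\delta)$-expanding.

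**Completeness.** Assume Condition 4.1 with constant $1/\lambda$, radius $\lambda$ and $\zeta=1/(100N)$. Each query has law $\nu_d$. With probability at least $0.99-Ne^{-d/2}\ge0.98$, all queries lie in $G$ and all sampled direction vectors have norm at most $2\sqrt d$. Here we used $N\le\kappa^{-C}d$ and $d\ge1/\kappa$.

On this event Step 1 passes. An interval of length $t\ge1/B$ is never bad. A shorter sampled interval has endpoints at latent distance at most $2\sqrt d\,t<\lambda$, so their images are within $Bt$.

On the same event, the queries of a Gram test at $z$ lie in $G$ and in the ball of radius $\lambda/2$ about $z\cos s$. The restriction of $g$ to this intersection is $(1/\lambda)$-Lipschitz. By Kirszbraun's theorem, it has a $(1/\lambda)$-Lipschitz extension to $\mathbb R^d$, which depends only on $z$ and gives the same answers. For the extension, $Y_z$ satisfies Lemma A.3. The total additional rejection probability is at most
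$$\sum_{j\ge0}303\cdot4^j\kappa^{-1}e^{-\kappa^{-20}(j+1)}\le0.01.$$
This proves part (a).

**Jacobian queries.** Put $N'=\lceil10B/\kappa^3\rceil$, and increase $m$ until also $s\le1/(400PN'\sqrt d)$. Then $m=O(\log(Pd/\kappa))$. Keep Step 1, and replace Step 2 by $N'$ trials. Each draws independent $z,w\sim\nu_d$ and rejects unless
$$\|J(z\cos s)\|\le1\qquad\text{and}\qquad Y_z(w)=\frac{\sin s}s\,J(z\cos s)w.$$
The number of queries is as claimed.

Let $\pi(z)$ be the probability that a trial rejects, given $z$. Bessel's inequality gives $|\mathbb E[a(W)W]|\le1$ whenever $\mathbb Ea^2\le1$. Splitting according to whether the trial passes, we obtain $\sigma(Y_z)\le1+HB\pi(z)$. If $\mathbb E\pi>\kappa^3/B$, the procedure accepts with probability at most $e^{-10}$. Otherwise $\mathbb E(\sigma(Y_Z)-1)_+\le\kappa$. Soundness again follows from Proposition 5.1.

Finally, let $g$ be $(1/\lambda)$-Lipschitz and $P$-piecewise affine. With probability at least $0.99$, all direction vectors have norm at most $2\sqrt d$, provided $m\le d$. For larger $m$, the same conclusion about Step 1 holds if each of its samples $(Z,W)$ is reused at all levels, as explained below.

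The map $g$ is almost surely differentiable at $z\cos s$. If $|w|\le2\sqrt d$, a trial can then fail only when the segment with endpoints $z\cos s\pm w\sin s$ contains a breakpoint. Given the line containing this segment, its midpoint has density at most $1$, and its length is at most $4s\sqrt d$. The probability that some trial meets a breakpoint is at most $4PN's\sqrt d\le0.01$.

It remains to describe the reuse of samples when $m>d$. Split the $m+2$ levels into consecutive blocks of at most $d$ levels. Rather than rejecting because of a long direction vector, discard any sample with $|W|>2\sqrt d$ and replace it by a fresh one; the replacement may be reused to fill no other trial, so all trials remain independent. Thus every trial of Step 1 uses $W$ conditioned on $|W|\le2\sqrt d$, and a $(1/\lambda)$-Lipschitz generator always passes it.

For soundness of this version, restrict the argument of Appendix A.2, Step 2, to the event
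$$\Omega=\{|W_t|\le2\sqrt d\text{ for all }|t|\le\theta\}.$$
Its complement has probability at most $2e^{-d/8}\le\kappa/4$, since $\Omega$ holds whenever $|Z|,|W|\le1.5\sqrt d$. The probability that a dyadic interval is bad and $\Omega$ holds is at most the conditional failure probability tested at its level. On the complement of $\Omega$, declare that there are no leaves and use $|D|\le1$. This adds at most $\kappa/4$ to the estimate of $\mathbb E|\mathrm{Err}|$, which remains at most $\kappa$. The rest of the proof is unchanged, and part (b) follows. ∎
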